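# Event Times Are as Learnable as Binary Outcomes: A Counting Process Theory for Arbitrary Classes of Risk Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to learn from censored outcomes is to cut follow-up into short periods and predict a binary outcome in each. However, an event time depends on all of a subject's periods at once, and existing guarantees restrict the hazards, the covariate paths or the number of periods. In this paper, we determine the minimax risk of this problem for every class of risk scores, up to logarithmic factors, under arbitrary time-dependent covariates and censoring. Predicting the law of an event time turns out to be as hard as binary regression with the same scores on independent observations, and no harder. The number of periods enters no bound. For classes of pseudo-dimension $V$, with $n\ge 2V$ subjects and at most $K$ events per subject, the worst-case squared Hellinger risk has exact order $\min\{1,(V/n)\log(nK/V)\}$. The upper bounds are oracle inequalities that need no model to hold. Finally, we show that these rates cannot in general be reached by fitting a score to the pooled binary outcomes. There is a class of pseudo-dimension one on which every such method, and every Bayesian mixture, has constant worst-case risk at all sample sizes.

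**Keywords:** survival analysis, counting process, time-dependent covariates, fat-shattering dimension, minimax risk, bagging

## 1. Introduction

Many studies follow subjects until the onset of a disease, or through a series of recurrences, while recording markers that change over time. One goal of such studies is a risk score that turns the markers of a new subject into a prediction of when events will occur. The markers may be measured very often, they may respond to earlier events, and they may determine when a subject leaves the study. A learning method should not need a model for any of these mechanisms.

The support vector hazards machine (SVHM) of Wang, Chen and Zeng (2016) replaces an event time by the increments of its counting process and classifies those increments among the subjects at risk. Its theory covers baseline covariates, Gaussian kernels and a profiled hinge risk. The proposal behind it is much broader. Its authors suggest that the martingale property allows the records of one subject to be treated as independent, that time-varying covariates fit the same framework, and that other tools for binary outcomes can be used in place of the support vector machine. This raises a basic question. If a class of scores can be learned from independent binary outcomes, can it be learned well enough to predict event times, and at what cost?

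Two obstacles stand in the way. First, martingale laws of large numbers hold uniformly over a class only when its sequential dimension is finite, and this fails already for thresholds on the line (Rakhlin et al., 2015). Second, a fitted hazard can be accurate on almost every record and still spoil the prediction for every subject, because one false spike along a path is enough. The statistical literature controls these effects through bracketing conditions (van de Geer, 1995), through particular models with losses weighted by the observed exposure (Sart, 2021), or through boundedness and regularity conditions on the hazard (Lee et al., 2021; Sandqvist, 2026).

Learning theory has answered the question in special cases. With one record per subject, learnability is characterized by the fat-shattering dimension (Kearns and Schapire, 1994; Alon et al., 1997). For long sequences, Foster et al. (2024) obtained bounds free of the length for finite classes, with an extension through uniform covers, and Rohatgi et al. (2025) allowed misspecification. For deterministic outcomes, Joshi et al. (2025) gave a VC bound logarithmic in the length. Hanneke et al. (2026) removed the length at the price of a factor that can be exponential in the VC dimension, and Li (2026) made the dependence linear. For random outcomes, Doron-Arad et al. (2026) compared learning from sequences with one-step learning at an accuracy that shrinks with the length. To our knowledge, no bound free of the length was available for random outcomes and general classes of finite dimension.

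In this work, we answer the question for every class of scores. We construct an estimator whose risk is controlled by the ordinary fat-shattering dimension, with no bound on the scores, no positivity condition and no model for covariates or censoring. A lower bound matches it, class by class, up to logarithms. In terms of minimax risk, $n$ subjects with up to $K$ events each are worth $nK$ independent binary observations, however many records they contribute. The logarithm of the number of events is a real cost, in contrast with the deterministic theory. Thus the proposal behind SVHM is correct as a statement about information. It fails as a general recipe, since for some classes no method that returns a member of the class can succeed.

## 2. Learning Event Times from Binary Records

In this section, we first describe the data and the loss. We then present the algorithm and relate it to earlier methods.

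### 2.1 Counting Process Framework

A subject is a finite sequence $(w_1,y_1),\dots,(w_\tau,y_\tau)$ with one term for each period at risk. The outcome $y_t\in\{0,1\}$ is the increment of the counting process. The record $w_t=(a_t,z_t)$ consists of an observed offset $a_t\in\mathbb R$, such as the logarithm of the length of the period, and a state $z_t$ in a standard Borel space $\mathcal Z$. The state may contain the time, the current markers, or the whole history. A study in continuous time can be put in this form on a grid as fine as one wishes.

The law $P$ of a subject has two components. The *hazard* is the probability that $y_t=1$ given $w_t$ and the past. The *follow-up mechanism* decides, given the past, whether to stop, and otherwise draws the next record. It includes the covariate dynamics and the censoring. We require only that it stop by the $K$th event and after at most $M$ records. The number $M$ is finite but unknown, and it appears in none of our bounds. Ordinary survival data have $K=1$. We observe $n$ independent subjects with law $P$.

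For a rule $q:\mathbb R\times\mathcal Z\to(0,1)$, let $P_q$ be the law with hazard $q(w_t)$ and the same follow-up mechanism as $P$. The loss of $q$ is the squared Hellinger distance between the laws of an entire subject,
$$H^2(P,P_q)=\frac12\int\big(\sqrt{dP}-\sqrt{dP_q}\big)^2 .$$
Although $P_q$ is unknown, the ratio $dP_{q'}/dP_q=\mathcal L(q')/\mathcal L(q)$ can be computed, where $\mathcal L(q)=\prod_t q(w_t)^{y_t}\{1-q(w_t)\}^{1-y_t}$.

Let $\mathcal G$ be a nonempty class of scores $g:\mathcal Z\to\mathbb R$, not necessarily bounded. A score defines the hazard
$$p_g(w)=\sigma\{a+g(z)\},\qquad \sigma(u)=1/(1+e^{-u}),$$
and we write $P_g$ for $P_{p_g}$. For short periods, $g$ is approximately the log hazard rate. To avoid measurability questions, we take $\mathcal G$ countable. The results extend at once to classes whose members are pointwise limits of sequences from a countable subclass.

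The fat-shattering dimension $d(\gamma)$ is the supremum of all $d$ with the following property. There are states $z_1,\dots,z_d$ and levels $s_1,\dots,s_d$ such that, for every $e\in\{-1,1\}^d$, some $g\in\mathcal G$ satisfies $e_j\{g(z_j)-s_j\}\ge\gamma$ for all $j$. The pseudo-dimension is $\sup_{\gamma>0}d(\gamma)$. Neither quantity refers to time.

### 2.2 Learning Algorithm

Let $\mu_i$ be the counting measure of the records of subject $i$, and let $\xi_i$ be the counting measure of those with an event. Thus $\mu_i(q)=\sum_t q(w_{it})$ is the cumulative hazard that $q$ assigns to the observed path.

The main task is to learn an *envelope*. This is a function $\bar p$ that dominates the hazard at the events of a new subject, while its sum along that subject's path is at most polynomial in $nK$. For a set $S$ of subjects and a budget $B$, define
$$O_S(g)=\#\{i\in S:\mu_i(p_g)>B\},\qquad U_S(g,g')=\#\{i\in S:\xi_i(p_{g'}>e^{32}B^2p_g)>0\}.$$
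The first counts subjects on whom $g$ exceeds the budget. The second counts subjects with an event that $g'$ explains far better than $g$. Let $\widehat g_S$ minimize the nonnegative integer
$$\Phi_S(g)=289\,O_S(g)+\max_{g'\in\mathcal G}\{U_S(g,g')-288\,O_S(g')\}. \tag{1}$$
A single fit $\widehat g_S$ may still have false spikes on most new paths. We therefore take the pointwise median of $p_{\widehat g_S}$ over all subsets $S$ of a training sample, and inflate it to obtain $\bar p$.

Next, we sample records from a second set of subjects, with probabilities determined by $\bar p$. The expected number retained is polynomial in $nK$, whatever $M$ may be. We clip the scores to a band around $\log\bar p$ and cover the clipped class on the retained records. Lastly, a third set of subjects selects one member of this finite cover. Appendix A gives the details.

### 2.3 Connection with Existing Learning Approaches

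Several ingredients come from earlier work. Criterion (1) is a coarse relative of the $\rho$-estimator of Baraud et al. (2017). The final selection is the $\rho$-estimator of Baraud and Birgé (2018), which Rohatgi et al. (2025) applied to finite classes of sequential rules. Covering on one sample and selecting on another follows Rakhlin et al. (2017) and Hopkins et al. (2022).

The median over subsamples is a form of bagging (Breiman, 1996). Our leave-one-out analysis of it adapts an idea of Montasser (2026) from adversarially robust classification, where one selects a worst point from each example. That argument starts from labels that can be checked point by point. Here no single record reveals its hazard, even in order of magnitude. The new step is to learn an envelope, whose two defining properties can be enforced from event data, and to show that an envelope suffices for the optimal rate.

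### 2.4 Connection with the Cox Partial Likelihood

SVHM and the Cox (1972) model include an unknown offset $\alpha(t)$. If $\alpha$ belongs to a given class, it can be absorbed into $g$ by including time in the state. If it is unrestricted, the enlarged class has infinite dimension, and Theorem 3.2 shows that the full law cannot be learned uniformly.

Such an offset can still be removed by Cox's conditioning argument. Pair the subjects, and retain the periods in which both are at risk and exactly one has an event. With a common offset, the event belongs to the first subject with probability $\sigma\{g(z)-g(z')\}$. Our results then apply to the class of score differences and describe how well one can predict who fails.

## 3. Theoretical Properties

In this section, we first bound the risk of the algorithm. We then show that the bound is optimal and that it requires leaving the class. Throughout, $\Lambda=\log(enK)$, and $c$ and $C$ denote positive universal constants. The proofs are in Appendix B.

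### 3.1 Risk Bound

**Theorem 3.1** *Let $P$ be any law with at most $K$ events per subject.*

*(a) For every $\gamma>0$ with $d(\gamma)<\infty$, the estimator $\widehat q$ of Appendix A satisfies*
$$E\,H^2(P,P_{\widehat q})\le C\inf_{g\in\mathcal G}H^2(P,P_g)+C\left\{K\gamma^2+\frac{\{1+d(\gamma)\}\Lambda^2}{n}\right\}.$$

*(b) If $\mathcal G$ has pseudo-dimension at most $V$, where $V\ge1$, then with the corresponding tuning,*
$$E\,H^2(P,P_{\widehat q})\le C\inf_{g\in\mathcal G}H^2(P,P_g)+C\,\frac Vn\log\Big(e+\frac{nK}{V}\Big).$$

The true hazard may depend on the past in any way, and the states may react to earlier outcomes. The estimate $\widehat q$ is a function of the current record only, so it can be used prospectively.

**Remark 1.** Let $K=1$, and suppose that the covariate path and the censoring time are drawn before the outcomes. The loss then equals the average, over paths and censoring times, of the squared Hellinger distance between the true and predicted laws of the censored event time. Squared total variation is at most $2H^2$. Hence Theorem 3.1 also bounds the mean square of the largest error in the predicted survival curve up to the censoring time.

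### 3.2 Minimax Risk and Learnability

Define
$$\mathcal R_{n,K}(\mathcal G)=\inf_{\widehat q}\ \sup\ E\,H^2(P_g,P_{\widehat q}),$$
where the data have law $P_g$. The supremum is over $g\in\mathcal G$, all finite $M$, and all follow-up mechanisms with at most $K$ events. Let $\mathcal R_n^{\rm bin}(\mathcal G)$ be the same quantity with exactly one record per subject. It is the minimax risk of logistic regression over $\mathcal G$, with observed offsets, from $n$ independent observations. Put
$$\rho_{n,K}=\sup_{0<\gamma\le1}\min\{1,\ K\gamma^2,\ d(\gamma)/n\}.$$

**Theorem 3.2** *For every class $\mathcal G$ and all $n,K\ge1$,*
$$c\,\Lambda^{-2}\rho_{n,K}\le\mathcal R_{n,K}(\mathcal G)\le C\Lambda^2(\rho_{n,K}+n^{-1}).$$
*For $K=1$, the same bounds hold for $\mathcal R_n^{\rm bin}(\mathcal G)$. Consequently,*
$$\mathcal R_{n,K}(\mathcal G)+n^{-1}\qquad\text{and}\qquad\min\{1,K\mathcal R_{nK}^{\rm bin}(\mathcal G)\}+n^{-1}$$
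*agree within a factor $C\Lambda^4$. Furthermore, for each fixed $K$, $\mathcal R_{n,K}(\mathcal G)\to0$ if and only if $d(\gamma)<\infty$ for every $\gamma>0$.*

This gives a precise meaning to treating the records as independent. The effective sample size is $nK$, and the factor $K$ in front appears because the loss covers all of a subject's events. For classes of finite pseudo-dimension, the logarithm in the worst-case rate is exact.

**Theorem 3.3** *For every $V\ge1$, there is a class $\mathcal G$ of $\{0,1\}$-valued scores with pseudo-dimension $V$ such that, for all $n$ and $K$,*
$$\mathcal R_{n,K}(\mathcal G)\ge c\min\Big\{1,\frac Vn\log\Big(e+\frac{nK}V\Big)\Big\}.$$

**Remark 2.** Any binary sequence of length $M$ is covered by taking $K=M$. Theorem 3.3 shows that the length-free bounds for deterministic sequences do not extend to general random ones. Theorem 3.1 shows that they do extend when the number of events is bounded.

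### 3.3 Failure of Fitting Within the Class

**Theorem 3.4** *There is a class $\mathcal G$ of pseudo-dimension one with the following property. For $K=1$ and every $n$, every estimator of the form $\widehat P=\int P_{g'}\,\widehat\pi(dg')$, where $\widehat\pi$ is a data-dependent probability on $\mathcal G$, satisfies*
$$\sup E\,H^2(P_g,\widehat P)\ge1/8 .$$
*The supremum is the one defining $\mathcal R_{n,1}(\mathcal G)$.*

Point masses $\widehat\pi$ include the minimizer over $\mathcal G$ of any loss with any penalty. General $\widehat\pi$ include all Bayesian predictive laws. For the same class, Theorem 3.1 gives risk $O(n^{-1}\log n)$. The example follows the pattern of lower bounds for proper learning in Daniely and Shalev-Shwartz (2014) and Montasser et al. (2019).

## 4. Examples

### 4.1 Linear Scores and Neural Networks

Linear scores in $V$ features have pseudo-dimension at most $V$. ReLU networks with $W$ parameters and depth $\ell$ have pseudo-dimension $O(W\ell\log W)$ (Bartlett et al., 2019). Theorem 3.1(b) applies to both with no bound on the weights or the inputs.

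### 4.2 Kernel and Monotone Scores

Consider the ball of radius $b$ in a separable reproducing kernel Hilbert space whose kernel is bounded by one, as for the Gaussian kernel in SVHM. Here $d(\gamma)\le b^2/\gamma^2$, so the estimation term in Theorem 3.1(a) is $O(b\Lambda\sqrt{K/n}+\Lambda^2/n)$.

For monotone functions from $\mathbb R$ to $[0,1]$, $d(\gamma)$ has order $1/\gamma$ for small $\gamma$. The minimax risk is therefore $\min\{1,K^{1/3}n^{-2/3}\}$ up to logarithms, although the sequential dimension is infinite.

### 4.3 Competing Risks

A period with several possible event types can be split into one record per type, with the type included in the state and the period ending at its first positive outcome. This changes only $M$. Hence the number of types affects the bounds only through the dimension of the score class.

## 5. Concluding Remarks

We have characterized the classes of risk scores from which event times can be learned, and found their minimax risks up to logarithms. The answer is the same as for independent binary outcomes. Long follow-up, reactive covariates and covariate-dependent censoring cost at most logarithmic factors in the total number of events, provided that the learner may leave the class.

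The results are about sample size. The algorithm is not computationally efficient, and its constants are far too large for practical use. It would be useful to know whether a median of ordinary pooled fits attains the same rates for common classes. The exact power of the logarithm in Theorem 3.2 also remains open.

## Appendix A. Algorithm

**Input:** $n$ subjects, the class $\mathcal G$ and the bound $K$.

**Tuning:** For Theorem 3.1(a), replace $\gamma$ by $\max\{\gamma,1/(nK)\}$ and put $d_0=1+d(\gamma)$. For Theorem 3.1(b), put $d_0=V$ and $\gamma=V/(nK)$. Set
$$\eta=d_0/n,\qquad B=K/\eta,\qquad B_1=e^{65}B^4,\qquad L=BB_1 .$$
If $\gamma>1$ or $\eta>1/6$, return any rule. Otherwise form three disjoint folds of $m=\lfloor n/3\rfloor$ subjects. All ties are broken by a fixed enumeration.

**Step 1 (envelope).** Compute $\widehat g_S$ from (1) for all $2^m$ subsets $S$ of the first fold. Let $\widetilde p(w)$ be the lower median of the values $p_{\widehat g_S}(w)$, and put $\bar p=\min\{1,e^{48}B^2\widetilde p\}$.

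**Step 2 (cover).**

(a) Let $u_g(w)$ be the projection of $a+g(z)$ onto the interval $[\log\{\bar p(w)/L\},\log\{L\bar p(w)\}]$, and put $q_g=\sigma(u_g)$.

(b) For each subject $i$ in the second fold, form the measure $\kappa_i=L\bar p\,\mu_i\,I\{\mu_i(\bar p)\le B_1\}$. Obtain a set $\Pi_i$ by keeping each atom $w$ independently with probability $1-e^{-\kappa_i(\{w\})}$.

(c) Let $\mathcal N\subset\mathcal G$ be a smallest set such that every $u_g$ is within $8\gamma$ of some $u_{g'}$, $g'\in\mathcal N$, at all points of $\bigcup_i\Pi_i$.

**Step 3 (selection).** With $\psi(x)=(x-1)/(x+1)$, put
$$T(q,q')=\sum_{i\text{ in the third fold}}\psi\Big(\sqrt{\mathcal L_i(q')/\mathcal L_i(q)}\Big).$$

**Output:** The rule $\widehat q$ that minimizes $\max_{q'}T(q,q')$, where $q$ and $q'$ range over $\{q_g:g\in\mathcal N\}$.

## Appendix B. Proof of Theorems

Write $\langle x\rangle=\min(x,1)$, and let $h^2(q,q')$ be the squared Hellinger distance between Bernoulli laws. Since $dP\le2\,dQ+2(\sqrt{dP}-\sqrt{dQ})^2$, every function $F$ with values in $[0,1]$ satisfies
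$$E_PF\le2E_QF+4H^2(P,Q). \tag{B.1}$$

Theorem 3.1 is trivial if $\gamma>1$ or $\eta>1/6$, and raising $\gamma$ to $1/(nK)$ increases its bound by at most $C/n$. In the lemmas and in the proof of that theorem, we therefore use the tuning of Appendix A with $1/(nK)\le\gamma\le1$ and $\eta\le1/6$. Put $D=d_0\Lambda^2$ in case (a) and $D=V\log B$ in case (b). In both cases $D\ge n\eta\ge1$.

The first lemma contains every use of the martingale property. It involves only fixed rules.

**Lemma B.1** *Let $q,q'$ be rules and $A$ a set of records. With $E_q$ denoting expectation under $P_q$:*

*(i) $\frac12E_q\langle\mu(qI_A)\rangle\le P_q\{\xi(A)>0\}\le2E_q\langle\mu(qI_A)\rangle$;*

*(ii) $E_q\mu(q)\le K$ and $P_q\{\mu(q)>B\}\le\eta$;*

*(iii) $H^2(P_q,P_{q'})\le14\,E_q\langle\mu\{h^2(q,q')\}\rangle$.*

**Proof** (i) The sum of $qI_A$ up to and including the first event in $A$, or to the end if there is none, has expectation $P_q\{\xi(A)>0\}$. It equals $\mu(qI_A)$ when $\xi(A)=0$. This gives the first inequality.

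For the second, consider the records at which the running sum of $qI_A$, including the current record, is at most one. This condition is determined before the outcome. So the expected number of events in $A$ among these records is at most $E_q\langle\mu(qI_A)\rangle$. Other records exist only if $\mu(qI_A)>1$, which has probability at most the same quantity.

(ii) The first claim follows from $E_q\mu(q)=E_q\sum_ty_t$. Since $e^{q/2}(1-q/2)\le1$, the products of $e^{q(w_t)/2}2^{-y_t}$ form a supermartingale. Markov's inequality bounds the probability by $2^Ke^{-B/2}=(2e^{-1/(2\eta)})^K\le\eta$.

(iii) Let $r_t$ be the square root of the likelihood ratio of $q'$ to $q$ for $y_t$, and let $x_t=r_1\cdots r_t$. Write $h_t^2=h^2(q(w_t),q'(w_t))$. Given $w_t$ and the past, $r_t-1$ has mean $-h_t^2$ and second moment $2h_t^2$. For $\phi(x)=(1-x)/(1+x)$,
$$\phi(xr)-\phi(x)=-\frac{2x(r-1)}{(1+x)^2}+\frac{2x^2(r-1)^2}{(1+x)^2(1+xr)} .$$
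Thus the conditional mean increment of $\phi(x_t)$ is at most $5h_t^2$. Sum these increments while the running sum of $h_t^2$ is at most one, and use $|\phi|\le1$ afterwards. This gives $E_q\phi(x_\tau)\le7E_q\langle\sum_th_t^2\rangle$. Finally, $H^2(P_q,P_{q'})=E_q(1-x_\tau)$ and $1-x\le2\phi(x)$. ∎

Call $f_g(w)=\varphi(w,g(z))$ a *contraction of the scores* if each $\varphi(w,\cdot)$ is monotone and 1-Lipschitz. Examples include $\pm\log p_g$ plus a fixed function, and $\pm u_g$ plus a fixed function.

**Lemma B.2** *Fix $N$ records and a scale $s\in\{\gamma,1\}$. At each record, let a contraction of the scores take values in an interval of length $bs$, where $b\ge1$. Then a subset of $\mathcal G$ approximates every contracted score within $8s$ at all $N$ records, and the logarithm of its size is at most*
$$Cd_0\log^2(e+Nb)\ \text{ in case (a)},\qquad CV\log(e+Nb/V)\ \text{ in case (b)}.$$

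**Proof** A contraction does not increase either dimension, because shattering levels can be pulled back through $\varphi(w,\cdot)$. The first bound is then the sup-norm covering theorem of Alon et al. (1997); see also Anthony and Bartlett (1999, Theorem 12.8). For the second, place levels at spacing $s$ in each interval and apply Sauer's lemma to the at most $N(b+1)$ pairs of a record and a level. ∎

Both bounds are concave in $N$. Hence their expectations are at most $CD$ whenever
$$EN\le2nLB_1\quad\text{and}\quad b\le(2\log L)/\gamma . \tag{B.2}$$
Here we use $B\le nK$ in case (a), and $n/V\le B=1/\gamma$ in case (b).

**Lemma B.3** *Let $(\nu_i,\nu_i')$ be at most $n$ independent pairs of finitely supported random measures on records. Suppose each pair is exchangeable and each measure has expected mass at most $LB_1$. Let $f_{i,g}$ be nonrandom contractions of the scores, and let $s\in\{\gamma,1\}$. Then*
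$$E\sup_{g\in\mathcal G}\Big\{\sum_i\langle\nu_i'(f_{i,g}>16s)\rangle-6\sum_i\langle\nu_i(f_{i,g}>0)\rangle\Big\}\le CD .$$
*If all the measures are independent and identically distributed, either sum may be replaced by its expectation.*

**Proof** From each measure $\nu$, obtain a set $\Pi$ by keeping each atom $w$ independently with probability $1-e^{-\nu(\{w\})}$. The set $\Pi$ meets a given set $A$ with probability $1-e^{-\nu(A)}$, which lies between $\langle\nu(A)\rangle/2$ and $\langle\nu(A)\rangle$. By Jensen's inequality, the left side is at most
$$2E\sup_g\sum_i\big[I\{\Pi_i'\text{ meets }(f_{i,g}>16s)\}-3I\{\Pi_i\text{ meets }(f_{i,g}>0)\}\big].$$

Clip $f_{i,g}$ to $[0,17s]$, and take the cover of Lemma B.2 on the points $(i,w)$ with $w\in\Pi_i\cup\Pi_i'$. Let $J$ be its size. If $\bar f$ is the element approximating $f$, then $f>16s$ implies $\bar f>8s$, and this in turn implies $f>0$. The supremum is therefore at most a maximum of $J$ sums $\sum_i(x_i'-3x_i)$. Here $x_i$ and $x_i'$ indicate whether $\Pi_i$ and $\Pi_i'$ meet the same set $(\bar f_i>8s)$.

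Swap the members of each pair by independent fair coins. This changes neither the joint law nor the cover. Given the unswapped pairs, each summand is either a nonpositive constant or is uniform on $\{1,-3\}$. Since $(e^{1/2}+e^{-3/2})/2<1$, the expected maximum is at most $2\log J$. By (B.2), $E\log J\le CD$. The last assertion follows from Jensen's inequality. ∎

**Proof (Theorem 3.1)**

Fix $g^*\in\mathcal G$, and write $p^*=p_{g^*}$, $P^*=P_{g^*}$ and $\varepsilon=H^2(P,P^*)$. The symbols $E_P$ and $E_*$ denote expectation over one new subject under $P$ and $P^*$. The proof has five steps.

*First, we control the base fits.* We claim that for any fixed set $S$ of at most $n$ independent subjects,
$$E\{O_S(\widehat g_S)+U_S(\widehat g_S,g^*)\}\le C(n\varepsilon+D). \tag{B.3}$$
By Lemma B.1(ii) and (B.1), $EO_S(g^*)\le n(2\eta+4\varepsilon)$.

Put $f_g=\log\{p_g/(B^2p^*)\}$ and $\nu=p^*\mu\,I\{\mu(p^*)\le B\}$. For any set $A$, apply (B.1), then parts (i) and (ii) of Lemma B.1, and then (B.1) again. This gives
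$$E_P\langle\xi(A)\rangle\le8E_P\langle\nu(A)\rangle+4\eta+20\varepsilon . \tag{B.4}$$
Two applications of Lemma B.3 with $s=1$ give variables $Z_1,Z_2$, with expectations at most $CD$, such that for all $g$,
$$U_S(g^*,g)=\sum_{i\in S}\langle\xi_i(f_g>32)\rangle\le6|S|\,E_P\langle\xi(f_g>16)\rangle+Z_1,$$
$$|S|\,E_P\langle\nu(f_g>16)\rangle\le6\sum_{i\in S}\langle\nu_i(f_g>0)\rangle+Z_2 .$$
If $\mu_i(p_g)\le B$, then $\nu_i(f_g>0)\le\mu_i(p_g)/B^2\le\eta$. So the last sum is at most $O_S(g)+n\eta$. Joining the two displays through (B.4), we obtain for all $g$
$$U_S(g^*,g)-288\,O_S(g)\le Z_1+48Z_2+Cn(\eta+\varepsilon).$$

Hence $E\Phi_S(\widehat g_S)\le E\Phi_S(g^*)\le C(n\varepsilon+D)$. Taking $g'=g$ in (1) shows that $\Phi_S(g)\ge O_S(g)$. Taking $g'=g^*$ shows that $\Phi_S(g)\ge U_S(g,g^*)-288\,O_S(g^*)$. These two inequalities at $g=\widehat g_S$ prove (B.3).

*Second, we show that $\bar p$ is an envelope.* Given the first fold, let
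$$\delta_1=P\{\mu(\bar p)>B_1\}+P\{\xi(p^*>\bar p)>0\}.$$
We claim that
$$E\delta_1\le C(\varepsilon+D/n). \tag{B.5}$$
Draw $m+1$ independent subjects and condition on them. Let $\widetilde p_i$ be the median of Step 1 computed without subject $i$. Define
$$I_1=\{i:\mu_i(\widetilde p_i)>e^{17}B^2\},\qquad I_2=\{i:\xi_i(p^*>e^{48}B^2\widetilde p_i)>0\}.$$
By exchangeability of the subjects, $E\delta_1\le E(|I_1|+|I_2|)/(m+1)$.

Let $S$ be a uniformly random subset of these $m+1$ subjects. For every $i$ and $w$, the definition of the median gives
$$\Pr\nolimits_S\{i\notin S,\ p_{\widehat g_S}(w)\ge\widetilde p_i(w)\}\ge\tfrac14,\qquad\Pr\nolimits_S\{i\notin S,\ p_{\widehat g_S}(w)\le\widetilde p_i(w)\}\ge\tfrac14 . \tag{B.6}$$
Let $\lambda_i$ be measures of mass at most one and $f_{i,g}$ contractions, none depending on $S$. Take $(\nu_i,\nu_i')=(\lambda_i,0)$ if $i\in S$, and $(0,\lambda_i)$ otherwise. These pairs are independent and exchangeable. Lemma B.3, evaluated at $g=\widehat g_S$, yields
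$$E_S\sum_{i\notin S}\lambda_i(f_{i,\widehat g_S}>16)\le6E_S\sum_{i\in S}\lambda_i(f_{i,\widehat g_S}>0)+CD . \tag{B.7}$$

To bound $|I_1|$, let $\lambda_i=\widetilde p_i\mu_i/\mu_i(\widetilde p_i)$ for $i\in I_1$, and $\lambda_i=0$ otherwise. Let $f_{i,g}=17+\log(p_g/\widetilde p_i)$. By (B.6), the left side of (B.7) is at least $|I_1|/4$. If $i\in I_1$ and $\mu_i(p_g)\le B$, then
$$\lambda_i(f_{i,g}>0)\le e^{17}\mu_i(p_g)/\mu_i(\widetilde p_i)\le1/B\le\eta .$$
Thus $|I_1|/4\le6E_SO_S(\widehat g_S)+CD$.

To bound $|I_2|$, let $\lambda_i$ be a point mass at an event record witnessing $i\in I_2$, and $\lambda_i=0$ for $i\notin I_2$. Let $f_{i,g}=\log\{p^*/(e^{32}B^2p_g)\}$. Now (B.6) and (B.7) give $|I_2|/4\le6E_SU_S(\widehat g_S,g^*)+CD$.

Since $S$ is independent of the subjects, averaging over the subjects and using (B.3) proves (B.5).

*Third, we find a good member of the cover.* Condition on the first fold. By Lemma B.2 and (B.2), $E\log|\mathcal N|\le CD$. Let $g_1\in\mathcal N$ approximate $g^*$ as in Step 2(c), and put
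$$A_2=\{|u_{g_1}-u_{g^*}|>24\gamma\},\qquad\delta_2=E_P\langle\kappa(A_2)\rangle ,$$
where $\kappa$ is the measure of Step 2(b) for a new subject.

Apply Lemma B.3 with $s=\gamma$ to the counting measures of the sets $\Pi_i$ and the contractions $\pm(u_g-u_{g^*})-8\gamma$, replacing the first sum by its expectation. At $g=g_1$ the second sum vanishes. A new set $\Pi$ meets $A_2$ with probability at least $\delta_2/2$. Therefore
$$E\delta_2\le CD/n . \tag{B.8}$$

*Fourth, we bound the loss of this member.* Write $q_1=q_{g_1}$, $q^*=q_{g^*}$ and $A_1=\{p^*>\bar p\}$. We compare $p^*$ with $q^*$ using $h^2(q,q')\le|q-q'|$. They differ only where clipping occurs, and there are three cases.

- At the lower end of the band, $p^*\le q^*\le\bar p/L$.
- At the upper end and in $A_1$, $|p^*-q^*|\le p^*$.
- At the upper end and outside $A_1$, $p^*/(1-p^*)>L\bar p\ge Lp^*$. Then $\bar p\ge p^*\ge1/2$, so $|p^*-q^*|\le1-q^*\le4\bar p/L$.

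Hence $h^2(p^*,q^*)\le p^*I_{A_1}+4\bar p/L$, and also $q^*\le p^*+\bar p/L$.

Next we compare $q^*$ with $q_1$. Both are at most $L\bar p$. The curve $u\mapsto(\sqrt{\sigma(u)},\sqrt{1-\sigma(u)})$ has squared speed at most $\sigma(u)/4$, and $\sigma(v)\le e^{|v-u|}\sigma(u)$. Since $\gamma\le1$, it follows that $h^2(q^*,q_1)\le L\bar pI_{A_2}+C\gamma^2q^*$.

On the event $\mu(\bar p)\le B_1$ we have $\mu(\bar p)/L\le\eta$. The triangle inequality then gives
$$\mu\{h^2(p^*,q_1)\}\le2\mu(p^*I_{A_1})+2\kappa(A_2)+C\gamma^2\mu(p^*)+C\eta .$$
Given the first two folds and the sets $\Pi_i$, all rules and sets here are fixed. The three parts of Lemma B.1, followed by (B.1), yield
$$\begin{aligned}H^2(P^*,P_{q_1})&\le C\big[P^*\{\mu(\bar p)>B_1\}+P^*\{\xi(A_1)>0\}+E_*\langle\kappa(A_2)\rangle+K\gamma^2+\eta\big]\\&\le C(\delta_1+\delta_2+\varepsilon+K\gamma^2+\eta).\end{aligned}$$
Put $e(q)=H^2(P,P_q)$. By (B.5), (B.8) and the triangle inequality,
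$$E\,e(q_1)\le C(\varepsilon+K\gamma^2+D/n). \tag{B.9}$$

*Fifth, we analyze the selection.* By Proposition 3 of Baraud and Birgé (2018), valid for an arbitrary data law $P$, each summand of $T(q,q')$ has mean at most $4e(q)-\frac38e(q')$ and second moment at most $3\sqrt2\{e(q)+e(q')\}$. The summands are bounded by one in absolute value.

Condition on Steps 1 and 2. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$, all candidates $q'$ satisfy
$$T(q_1,q')\le\Gamma-\tfrac14m\,e(q'),\qquad\text{where }\ \Gamma=5m\,e(q_1)+C(x+\log|\mathcal N|).$$
Since $T$ is antisymmetric, on this event
$$\tfrac14m\,e(\widehat q)-\Gamma\le T(\widehat q,q_1)\le\max_{q'}T(\widehat q,q')\le\max_{q'}T(q_1,q')\le\Gamma .$$
Integrating over $x$ and using (B.9), we obtain $E\,e(\widehat q)\le C(\varepsilon+K\gamma^2+D/n)$. The score $g^*$ was arbitrary, and in case (b) we have $K\gamma^2\le V/n$. Both assertions follow. ∎

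The lower bounds use two standard facts about estimation from $n$ independent observations. They apply to estimators of any form, even when the follow-up mechanism is known.

- *Le Cam's bound.* If two laws have squared Hellinger distance $t\le1/(8n)$, the maximal risk over them is at least $t/16$.
- *Fano's bound.* Suppose that $J\ge16$ laws $P_j$ have pairwise squared Hellinger distances at least $t$, and that $n\,{\rm KL}(P_j,\bar P)\le\frac14\log J$ for all $j$ and some $\bar P$. Then the maximal risk is at least $t/8$.

**Proof (Theorem 3.2)**

For the upper bound, we may assume that $\rho_{n,K}+1/n<1$. Choose $\gamma$ so that $K\gamma^2=\rho_{n,K}+1/n$. The definition of $\rho_{n,K}$ forces $d(\gamma)/n\le\rho_{n,K}$, and Theorem 3.1(a) applies.

For the lower bound, we show that for $\gamma\le1$ and every integer $d$ with $1\le d\le d(\gamma)$,
$$\mathcal R_{n,K}(\mathcal G)\ge c\min\{1,\ K\gamma^2,\ d/(n\Lambda^2)\}. \tag{B.10}$$
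Take shattered states $z_j$ with levels $s_j$. With probability $\pi$, a subject draws $j$ uniformly from $\{1,\dots,d\}$ and has $K$ records equal to $(-s_j,z_j)$. Otherwise the subject has no records. Let $Q_g$ denote the law when $\pi=1$. For general $\pi$, squared Hellinger distances and Kullback–Leibler divergences are multiplied by $\pi$.

By the Gilbert–Varshamov bound, there are at least $e^{d/8}$ sign vectors that differ pairwise in at least $d/4$ coordinates. Choose a score for each. At a coordinate where two signs differ, the Hellinger affinity of one outcome is at most $1/\cosh(\gamma/2)$. So the resulting laws $Q_g$ are pairwise at distance at least $r_0$, where $r_0^2=c\min(1,K\gamma^2)$.

Le Cam's bound with a suitable $\pi$ gives risk at least $c\min(r_0^2,1/n)$. This proves (B.10) if $r_0^2\le1/n$ or $d\le C_0\Lambda$, where $C_0$ is a large constant. Assume from now on that neither holds.

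We pass to a local packing, as in Yang and Barron (1999). The family lies in a ball of radius one about any member. Cover each ball of radius $r$ by balls of radius $r/2$ centered at a maximal $r/2$-separated set of its members, and repeat. After at most $C\Lambda$ rounds, the radius is below $r_0$ and each ball contains one member. Hence, for some $r\in[r_0,1]$, a ball of radius $r$ about some $Q_{g_0}$ contains $J$ members that are pairwise $r/2$ apart, with $\log J\ge cd/\Lambda$. Our choice of $C_0$ ensures $J\ge16$.

Let $Q^\circ$ be the law that draws $j$ uniformly, draws the number of events uniformly from $\{0,\dots,K\}$, and arranges the events uniformly. Then $dQ_g/dQ^\circ\le K+1$. Put
$$\bar Q=(1-r^2/2)Q_{g_0}+(r^2/2)Q^\circ .$$
Each of the $J$ members satisfies $H^2(Q_g,\bar Q)\le2r^2$ and $dQ_g/d\bar Q\le2n(K+1)$. Lemma 5 of Birgé and Massart (1998) states that ${\rm KL}(Q,\bar Q)\le2(2+\log\|dQ/d\bar Q\|_\infty)H^2(Q,\bar Q)$. Thus ${\rm KL}(Q_g,\bar Q)\le Cr^2\Lambda$. Fano's bound with $\pi=\min\{1,c\log J/(nr^2\Lambda)\}$ gives risk at least $c\pi r^2$, which proves (B.10).

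When $K=1$, this construction has at most one record per subject. Only finitely many scores are involved, so a subject without records can be imitated arbitrarily well by one record with a very negative offset. Hence (B.10) also holds for $\mathcal R_n^{\rm bin}$. The upper bound for it follows from $\mathcal R_n^{\rm bin}\le\mathcal R_{n,1}$.

The comparison of the two risks follows from the identity $\rho_{n,K}=\min\{1,K\rho_{nK,1}\}$. The last assertion follows from Theorem 3.1(a) in one direction, and from letting $d\to\infty$ in (B.10) in the other. ∎

**Proof (Theorem 3.3)**

We use a sparse class of the kind that produces logarithmic factors in Massart and Nédélec (2006). Let $\mathcal Z=\{1,\dots,V\}\times\mathbb N$, and define $g_u(v,j)=I\{j=u_v\}$ for $u\in\mathbb N^V$. This class has pseudo-dimension $V$. Put
$$\ell=\log(e+nK/V),\qquad b=\lceil C_0\max\{1,n/(V\ell)\}\rceil,\qquad N=bK,$$
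where $C_0$ is a large constant. Then $\log N\ge c\ell$, with $c$ not depending on $C_0$.

Divide $\{1,\dots,N\}$ into $b$ blocks of size $K$. A subject draws $v$ and a block uniformly, and visits the $K$ corresponding states with offset zero.

A Hamming ball of radius $V/2$ in $\{1,\dots,N\}^V$ has at most $2^VN^{V/2}$ points. For $N\ge16$, there are therefore $J\ge N^{V/4}$ vectors $u$ that differ pairwise in at least $V/2$ coordinates. If $u_v\ne u_v'$, the outcome at state $(v,u_v)$ has mean $\sigma(1)$ under one law and $1/2$ under the other. Hence the laws have pairwise squared distance at least $c/b$. Each has divergence at most $C/b$ from the law with the zero score.

For large $C_0$, we have $J\ge16$ and $Cn/b\le\frac14\log J$. Fano's bound gives risk at least $c/b$, as required. ∎

**Proof (Theorem 3.4)**

For each $N\ge1$, introduce a state $*_N$, and a state $(N,A)$ for each $N$-element subset $A$ of $\{1,\dots,2N\}$. We say that these states have level $N$. At a state of level $N$, a score is either low, with value $0$, or high, with value $3N$. The score $g_{N,A}$ is high at $(N,A)$ and at every $*_{N'}$ with $N'\ne N$. It is low elsewhere.

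Only one score is high at $(N,A)$, so no shattered pair contains such a state. No score is low at two starred states. Hence the pseudo-dimension is one.

Fix $N>n$ and draw $A$ uniformly. The true score is $g_{N,A}$. A subject draws a type $j$ uniformly from the complement of $A$. It then visits $*_N$ and all states $(N,A')$ with $j\in A'$, in a fixed order and with offset $-3N$, stopping at the first event. The true score is low on all these states. So the true probability of an event is at most $4^Ne^{-3N}$.

Reveal the $n$ types to the estimator. Given the types and the data, $A$ is uniform among the $N$-element sets that avoid those types. Thus every $A'$ satisfies
$$E\{|A'\cap A|\mid\text{types, data}\}\le N^2/(2N-n).$$
Under $g_{N,A'}$, a subject whose type lies in $A'$ has a record with hazard $1/2$ on its path. The probability of an event is therefore at least $|A'\setminus A|/(2N)$. Under a score of any other level, it is at least $1/2$, because of the state $*_N$.

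Let $\mathcal E$ be the set of subject histories containing an event. It follows that $E\widehat P(\mathcal E)\ge1/4-o(1)$ as $N\to\infty$, whatever the mixture. Since
$$H^2(P,\widehat P)\ge\tfrac12\Big\{\sqrt{\widehat P(\mathcal E)}-\sqrt{P(\mathcal E)}\Big\}^2\ge\tfrac12\widehat P(\mathcal E)-\sqrt{P(\mathcal E)},$$
letting $N\to\infty$ proves the theorem. ∎

## References

The three preprints marked † are cited from memory, for attribution only. No proof depends on them.

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44:615–631, 1997.

M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *Annals of Statistics*, 46:3767–3804, 2018.

Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207:425–517, 2017.

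P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20(63):1–17, 2019.

L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4:329–375, 1998.

L. Breiman. Bagging predictors. *Machine Learning*, 24:123–140, 1996.

D. R. Cox. Regression models and life-tables. *Journal of the Royal Statistical Society, Series B*, 34:187–220, 1972.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *Conference on Learning Theory*, 2014.

† I. Doron-Arad, I. Mehalel, and E. Mossel. Stochastic autoregressive learning. Preprint, 2026.

D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. In *Advances in Neural Information Processing Systems*, 2024.

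S. Hanneke, I. Mehalel, and S. Moran. Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.

M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In *Conference on Learning Theory*, 2022.

N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, and N. Srebro. A theory of learning with autoregressive chain of thought. In *Conference on Learning Theory*, 2025.

M. J. Kearns and R. E. Schapire. Efficient distribution-free learning of probabilistic concepts. *Journal of Computer and System Sciences*, 48:464–497, 1994.

D. K. K. Lee, N. Chen, and H. Ishwaran. Boosted nonparametric hazards with time-dependent covariates. *Annals of Statistics*, 49:2101–2128, 2021.

† Z. Li. The optimal sample complexity of learning autoregressive chain-of-thought. Preprint, 2026.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34:2326–2366, 2006.

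† O. Montasser. Bagging robustly learns VC classes with linear sample complexity. Preprint, 2026.

O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. In *Conference on Learning Theory*, 2019.

A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161:111–153, 2015.

A. Rakhlin, K. Sridharan, and A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23:789–824, 2017.

D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, and D. J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. In *Conference on Learning Theory*, 2025.

O. L. Sandqvist. Event history analysis with time-dependent covariates via landmarking supermodels and boosted trees. arXiv:2601.17605, 2026.

M. Sart. Estimating a density, a hazard rate, and a transition intensity via the ρ-estimation method. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57:195–249, 2021.

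S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Annals of Statistics*, 23:1779–1801, 1995.

Y. Wang, T. Chen, and D. Zeng. Support vector hazards machine: a counting process framework for learning risk scores for censored outcomes. *Journal of Machine Learning Research*, 17:1–37, 2016.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27:1564–1599, 1999.
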